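# All-or-Nothing Fusion in Graph-Guided Fused Regression on Spatiotemporal Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graph-guided group fused lasso (GGFL) penalizes the Euclidean norms of the temporal and spatial differences of a $t\times s$ coefficient matrix. One expects these differences to vanish a few at a time as the penalty grows, and we ask whether they do. For a square spatial grid, Gaussian predictors and an explicit range of ratios between the two penalties, we prove an all-or-nothing law. Suppose that the sample size is below $\min\{t,s/t\}$, up to logarithmic factors. Then, with high probability and simultaneously for every response vector and every penalty level, the estimate either is constant or has no vanishing difference at all. This sample size is sharp up to logarithmic factors. In denoising, the solution path for white noise has exactly one knot: all temporal and spatial differences vanish at the same parameter value. We determine the limit of this value, which for balanced penalties is given by Watson's integral.

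## 1. Introduction

Scalar responses and matrix predictors are often linked by the model
$$y_k=\langle X_k,\theta\rangle+\varepsilon_k,\qquad k=1,\dots,n,$$
where the rows of $X_k,\theta\in\mathbb R^{t\times s}$ index time lags and the columns index locations. The GGFL estimator of Lin, Zeng and Zhang [1] penalizes the $\ell_p$ norms of the differences between consecutive rows and the $\ell_q$ norms of the differences between adjacent columns. They use $p=q=2$ so that whole difference vectors are set to zero, and they prove consistency for fixed $t$ and $s$. This leaves open how many differences actually vanish when $t$ and $s$ are large.

One body of work suggests that many do. With polyhedral fusion penalties, the number of levels of a solution can be bounded by the sample size [2, 3]. With the temporal $\ell_2$ penalty alone, the denoising path leaves the constant fit through a single change point [4]. Error bounds are available for joint row and column fusion [5, 6] and for total variation on grids [7, 8], but they do not determine which differences are exactly zero.

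A second body of work concerns abrupt merging in sum-of-norms clustering, which was observed numerically in [9]. The closest results to ours are those of Dunlap and Mourrat [10]. For suitably symmetric data on a sphere, they show that the solution is a dilation of the data, so all points merge at once. For random samples from two nearby balls, they prove that the number of clusters passes from one to at least three across a critical parameter. They expect many more than three, and their theorem does not cover the $o(1)$ window around that parameter. For GGFL, we prove complete shattering for random data, including throughout the critical window.

The contributions of this paper are the following.

- For sample sizes below roughly $\min\{t,s/t\}$, no response and no penalty level produces a partially fused estimate (Theorem 1). In a nonconstant estimate, every difference is at least a fixed fraction of the average difference.
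- Slightly above this sample size, two-valued estimates exist (Theorem 2).
- The denoising path of a sufficiently weak signal has a single knot, whose limit we compute. For bounded signals with a small average difference, nothing fuses below this limit (Theorem 3).

The exact statements hold for an explicit interval of penalty ratios, and we show that our lower bound on the differences requires some such restriction. For every fixed ratio, the proportion of vanishing differences still tends to zero.

Section 2 normalizes the model and defines the critical parameter. Section 3 states the results. Section 4 proves a deterministic separation principle, Section 5 applies it to Gaussian data, and Section 6 concludes.

**Notations.** The symbols $\|\cdot\|_2$, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ have their usual meaning. For a vector or matrix, $\|\cdot\|$ is the *root mean square* of its entries, $(\cdot,\cdot)$ is the associated inner product, and $\|\cdot\|_\infty$ is the largest absolute entry. We write $H^c$ for $H$ minus the mean of all its entries, and call $H$ centered if $H=H^c$. Limits are taken as $s\to\infty$, with $t$ and $n$ depending on $s$. "With high probability" means with probability tending to one. Constants $c,C>0$ depend only on quantities that are held fixed.

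## 2. Model Formulation

### 2.1. GGFL in Normalized Form

The spatial graph is the $\sqrt s\times\sqrt s$ four-neighbor grid with unit weights and edge set $\mathcal E$. Let $P\in\mathbb R^{(t-1)\times t}$ be the first-difference matrix and $B\in\mathbb R^{s\times|\mathcal E|}$ the incidence matrix. Put
$$L_P=P^\top P,\qquad L_B=BB^\top,\qquad \Delta_t^i\theta=(P\theta)_{i\cdot},\qquad \Delta_g^e\theta=(\theta B)_{\cdot e}.$$
With $\mathcal X(\theta)=(\langle X_k,\theta\rangle)_{k\le n}$, the GGFL problem for $p=q=2$ is
$$\min_\theta\ \frac12\|y-\mathcal X(\theta)\|_2^2+\lambda_1\|\theta\|_1+\lambda_t\sum_i\|\Delta_t^i\theta\|_2+\lambda_g\sum_e\|\Delta_g^e\theta\|_2.\tag{1}$$
We write $\lambda_t=\gamma\lambda\sqrt s$ and $\lambda_g=\lambda\sqrt t$, fix the ratio $\gamma>0$, and let $\lambda$ vary. The last two terms of (1) then equal $ts\lambda R(\theta)$, where
$$R(\theta)=\frac\gamma t\sum_i\|\Delta_t^i\theta\|+\frac1s\sum_e\|\Delta_g^e\theta\|.$$

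We measure fusion in two ways. Let $\operatorname{fus}(\theta)$ be the proportion of vanishing temporal differences plus the proportion of vanishing spatial differences. For nonconstant $\theta$, let
$$\operatorname{sep}(\theta)=\min_{i,e}\{\|\Delta_t^i\theta\|,\|\Delta_g^e\theta\|\}\,/\,R(\theta).$$

The dual seminorm is $R^\circ(H)=\max\{(H,\theta):\theta=\theta^c,\ R(\theta)\le1\}$. We have
$$R(H)\le C\|H^c\|,\qquad \|H^c\|\le CR^\circ(H),\qquad R^\circ(H)\le C(t+\sqrt s)\|H\|_\infty.\tag{2}$$
The first bound is Cauchy–Schwarz, and the second follows from $\|H^c\|^2\le R^\circ(H)R(H)$. For the third, apply $\sum_{k\le N}|f_k-\bar f|\le N\sum_{k<N}|f_{k+1}-f_k|$ along each of the three axes.

Subgradients are taken with respect to $(\cdot,\cdot)$. They are centered and have dual seminorm at most one, with equality at nonconstant points. If no difference of $\theta$ vanishes, then
$$\lambda\nabla R(\theta)=L_a\theta+\theta L_b,\qquad L_a=P^\top\operatorname{diag}(a_i)P,\quad L_b=B\operatorname{diag}(b_e)B^\top,\tag{3}$$
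with *conductances* $a_i=\gamma\lambda/\|\Delta_t^i\theta\|$ and $b_e=\lambda/\|\Delta_g^e\theta\|$.

For the identity design and $\lambda_1=0$, problem (1) defines the denoiser
$$\hat\theta_\lambda(A)=\arg\min_\theta\ \tfrac12\|A-\theta\|^2+\lambda R(\theta).$$
It is constant exactly when $\lambda\ge R^\circ(A)$, and $R(\hat\theta_\lambda(A))\le R(A)$. Proximal maps are nonexpansive and subgradients of $R$ are bounded by (2), so
$$\|\hat\theta_\lambda(A)-\hat\theta_{\lambda'}(A)\|\le C|\lambda-\lambda'|.\tag{4}$$

**Remark 1 (Relation to the case $p=q=1$).** Suppose that $p=q=1$, $\lambda_1=0$ and $\mathcal X(\mathbf 1)\ne0$. Then some minimizer takes at most $n$ distinct values, as in [2, 3]. Indeed, any larger number of levels can be moved within $\ker\mathcal X$, without changing the objective, until two of them meet.

### 2.2. The Critical Parameter

Let $\xi,\eta_1,\eta_2$ be independent copies of $2-2\cos\omega$, with $\omega$ uniform on $[0,\pi]$, and let $\eta=\eta_1+\eta_2$. The laws of $\xi$ and $\eta$ are the limiting spectral distributions of $L_P$ and $L_B$. Define
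$$F_\nu(r,\rho)=\mathbb E\frac1{\nu+\xi/r+\eta/\rho},\qquad \lambda_\star^2=\lambda_\star(\gamma)^2=\sup_{r,\rho>0}\frac{F_0(r,\rho)}{\gamma^2r+2\rho}.\tag{5}$$
Set $\nu_\lambda=1$ for $\lambda<\lambda_\star$ and $\nu_{\lambda_\star}=0$.

**Lemma 1.** *For each $\lambda\in(0,\lambda_\star]$ there are $r_\lambda,\rho_\lambda>0$ such that $D=\nu_\lambda+\xi/r_\lambda+\eta/\rho_\lambda$ satisfies*
$$\mathbb E[\xi/D^2]=(\gamma\lambda r_\lambda)^2,\qquad \tfrac12\mathbb E[\eta/D^2]=(\lambda\rho_\lambda)^2.\tag{6}$$
*They are continuous on $(0,\lambda_\star)$, and $r_\lambda/\rho_\lambda$ is bounded above and below by positive constants depending only on $\gamma$.*

*Proof.* The weighted AM–GM inequality gives
$$F_\nu\le r^{1/3}\rho^{2/3}\,\mathbb E\xi^{-1/3}\,\mathbb E\eta^{-2/3}<\infty.$$
Thus $F_\nu$ extends continuously by zero to the axes. Since $F_0$ is homogeneous of degree one, the supremum in (5) is attained. Take a maximizer as $(r_{\lambda_\star},\rho_{\lambda_\star})$.

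By concavity of the harmonic mean, $F_0$ is concave and $F_1$ is strictly concave on the open quadrant. Moreover, $F_1\le1$ and $F_1(\delta r,\delta\rho)/\delta\to F_0(r,\rho)$ as $\delta\downarrow0$. For $\lambda<\lambda_\star$, the function $F_1-\lambda^2(\gamma^2r+2\rho)$ therefore has a unique maximizer, which is interior and continuous in $\lambda$. In both cases, (6) is the stationarity condition.

Rescale $D$ to $D'=\nu'+\alpha\xi+\beta\eta$ with $\nu'+\alpha+\beta=1$. Then (6) reads
$$\mathbb E[\alpha^2\xi/D'^2]=\gamma^2\lambda^2,\qquad \mathbb E[\beta^2\eta/D'^2]=2\lambda^2.$$
Since $\mathbb E\xi^{-1}=\mathbb E\eta^{-1}=\infty$, Fatou's lemma keeps both $\alpha$ and $\beta$ away from one, uniformly in $\lambda$. Hence $c(\xi+\eta)\le D'\le8$. This bounds $(\gamma r_\lambda/\rho_\lambda)^2=2\mathbb E[\xi/D'^2]/\mathbb E[\eta/D'^2]$ above and below. ∎

We call $\gamma$ *admissible* if
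$$\sqrt2\,\max\{\gamma,2\}\,\lambda_\star(\gamma)<1.\tag{7}$$
For $\gamma=1$, symmetry and concavity show that $r=\rho$ is optimal in (5). Consequently,
$$\lambda_\star(1)=\sqrt{W/6}=0.2902\ldots,\qquad W=\frac1{\pi^3}\int_{[0,\pi]^3}\frac{d\omega}{3-\sum_k\cos\omega_k}=0.50546\ldots,$$
where $W$ is Watson's integral [11]. By (5), $\lambda_\star(\gamma)$ is nonincreasing and $\gamma\lambda_\star(\gamma)$ is nondecreasing. The admissible ratios therefore form an interval containing $[5/6,12/5]$.

## 3. Fusion Analysis

We use two assumptions.

**Assumption 1.** The entries of $X_1,\dots,X_n$ are independent standard Gaussian variables.

**Assumption 2.** The dimensions satisfy $t/\log^2s\to\infty$ and $t\log s/s\to0$.

For admissible $\gamma$, the constant $\kappa>0$ below depends only on $\gamma$. Our main result makes no assumption on the responses, which may even be chosen after seeing the design.

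**Theorem 1.** *Let Assumptions 1 and 2 hold, and suppose that*
$$n=o\big(\min\{t/\log s,\ s/t\}\big).\tag{8}$$
*Fix $\delta>0$ and a positive sequence $\delta_s\to0$. With high probability, the following holds simultaneously for all $y\in\mathbb R^n$, all $\lambda>0$ and all $0\le\lambda_1\le\delta_s\lambda/(t+\sqrt s)$. Every nonconstant minimizer $\hat\theta$ of (1) satisfies*

1. *$\operatorname{fus}(\hat\theta)\le\delta$;*
2. *$\operatorname{sep}(\hat\theta)\ge\kappa$, if $\gamma$ is admissible. In particular, no two consecutive rows and no two adjacent columns are equal.*

Thus two observations already suffice to activate every difference, whereas Remark 1 gives a two-valued solution for $p=q=1$.

**Remark 2.** The proof uses only the optimality conditions. It applies to every task of the MultiGGFL model of [1], with $\lambda_1$ replaced by $\lambda_1+\lambda_2$, where $\lambda_2$ is the cross-task parameter. It also applies to minimizing $R(\theta)$ subject to $\mathcal X(\theta)=y$. For admissible $\gamma$ and under (8), that program recovers no nonconstant matrix having even one fused pair.

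The next result shows that (8) is sharp up to logarithmic factors.

**Theorem 2.** *Let Assumptions 1 and 2 hold and let $\lambda_1=0$. There is $C=C(\gamma)$ with the following property. Suppose that either $n\ge C(s/t)\log s$, or $t\le\sqrt s$ and $n\ge Ct$. Then, with high probability, for every $\lambda>0$ there is a response $y$ for which (1) has a two-valued minimizer with at most two nonzero differences.*

We now turn to denoising.

**Theorem 3.** *Let Assumption 2 hold and let $\gamma$ be admissible. Let $Y=\theta^*+Z$, where $Z$ has independent standard Gaussian entries and $\theta^*$ is deterministic with $\|\theta^*\|_\infty=O(1)$.*

1. *Suppose that $R^\circ(\theta^*)\to0$, as is the case for constant $\theta^*$. Then $\lambda_{\max}:=R^\circ(Y)\to\lambda_\star$ in probability. With high probability, $\operatorname{sep}(\hat\theta_\lambda(Y))\ge\kappa$ for all $\lambda<\lambda_{\max}$, while $\hat\theta_\lambda(Y)$ is constant for all $\lambda\ge\lambda_{\max}$.*
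2. *Suppose only that $R(\theta^*)\to0$. For each fixed $\bar\lambda<\lambda_\star$, with high probability $\operatorname{sep}(\hat\theta_\lambda(Y))\ge\kappa$ for all $\lambda\le\bar\lambda$. For each fixed $\lambda\ge\lambda_\star$, we have $\|\hat\theta_\lambda(Y)-\theta^*\|\to0$ in probability.*

Part 2 covers every bounded signal with $o(t)$ change points and $o(s)$ boundary edges. Part 1 covers a single change of height $\alpha=o(1/t)$ common to all locations. If also $\alpha\sqrt{s/\log t}\to\infty$, differencing the spatial means locates this change exactly, yet the GGFL path never fuses the rows on either side of it without fusing everything.

## 4. A Deterministic Separation Principle

We first list the properties of Gaussian noise that the proof uses. A deterministic sequence of $t\times s$ matrices $Z$, with $t,s\to\infty$, is called *white* if the following hold.

**(W1)** For every integer $k\ge0$,
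$$\big\|s^{-1}ZL_B^kZ^\top-\mathbb E[\eta^k]I\big\|_\infty+\big\|t^{-1}Z^\top L_P^kZ-\mathbb E[\xi^k]I\big\|_\infty\to0.$$

**(W2)** We have $\lim_{K\to\infty}\limsup_s\max_z\|(|z|-K)_+\|=0$, where $z$ ranges over the rows and columns of $Z$.

**(W3)** For $\lambda=\lambda_\star$ and for every rational $\lambda\in(0,\lambda_\star)$, there are centered matrices $\theta^\lambda$ such that, uniformly in $i$ and $e$,
$$\|\Delta_t^i\theta^\lambda\|\to\gamma\lambda r_\lambda,\qquad \|\Delta_g^e\theta^\lambda\|\to\lambda\rho_\lambda,\qquad R^\circ\big(Z-\nu_\lambda\theta^\lambda-\lambda\nabla R(\theta^\lambda)\big)\to0.$$

**(W4)** The mixed difference $M=P\theta^{\lambda_\star}B$ satisfies, for large $s$ and all $i,i',e'$,
$$\frac1s\sum_e\min\{|M_{ie}|,|M_{i'e}|\}\ge c,\qquad \frac1t\sum_k\min\{|M_{ke'}|,1\}\ge c.$$

By (W1), the norms of all differences of $Z$ tend uniformly to $\sqrt2$. By (W3), $R^\circ(Z)\to\lambda_\star$.

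Throughout this section, $Z$ is white and $A=Z+S$ is centered, where for every $k\ge0$
$$\|S\|_\infty=O(1),\qquad R(S)\to0,\qquad \|s^{-1}SL_B^kZ^\top\|_\infty+\|t^{-1}S^\top L_P^kZ\|_\infty\to0.\tag{9}$$
We either fix $\bar\lambda\in(0,\lambda_\star)$, or take $\bar\lambda=\infty$ and assume in addition that $R^\circ(S)\to0$. Let $\mathcal T$ be the set of triples $(\lambda,\nu,\theta)$ with
$$0\le\lambda\le\bar\lambda,\quad \nu\ge0,\quad \theta=\theta^c,\quad R(\theta)=1,\quad A-\nu\theta\in\lambda\,\partial R(\theta).\tag{10}$$
If $\nu>0$, then $\nu\theta=\hat\theta_\lambda(A)$. If $\nu=0$, then $\lambda=R^\circ(A)$ and $\theta$ attains the maximum defining $R^\circ(A)$. The second case is the one that arises in regression.

**Proposition 1.** *We have $\sup_{\mathcal T}\operatorname{fus}(\theta)\to0$. If $\gamma$ is admissible, then for large $s$ every triple in $\mathcal T$ satisfies $\operatorname{sep}(\theta)>\kappa$.*

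The proof shows first that most differences have nearly equal norms, and then that there are no exceptionally small ones.

### 4.1. Equidistribution of the Differences

**Lemma 2.** *We have $\liminf R^\circ(A)\ge\lambda_\star$. There is $c_0=c_0(\gamma)>0$ such that every sequence in $\mathcal T$ with $\lambda\to\lambda_0$ satisfies*
$$\frac1t\sum_i\big|\|\Delta_t^i\theta\|-u\big|+\frac1s\sum_e\big|\|\Delta_g^e\theta\|-v\big|\to0\tag{11}$$
*for some $u,v\ge c_0$. If $\lambda_0<\lambda_\star$, then $\nu$ has a positive limit.*

*Proof.* We have $\lambda_0\le\lambda_\star$, because $\lambda\le R^\circ(A)\to\lambda_\star$ when $\bar\lambda=\infty$. We prove (11) with $u/v=\gamma r_{\lambda_0}/\rho_{\lambda_0}$, or $u/v=1$ if $\lambda_0=0$. Since $R(\theta)=1$ forces $\gamma u+2v=1$, Lemma 1 then provides $c_0$.

*The case $\lambda_0<\lambda_\star$.* First fix a rational $\lambda\in(0,\lambda_\star)$, and put
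$$\Xi=A-\hat\theta_\lambda(A),\qquad \Xi^0=\lambda\nabla R(\theta^\lambda),\qquad E=Z-\theta^\lambda-\Xi^0.$$
The matrix $h=\hat\theta_\lambda(A)-\theta^\lambda-S^c$ equals $E^c+\Xi^0-\Xi$. Monotonicity of $\partial R$ gives
$$\|h\|^2\le(E^c,h)-(\Xi^0-\Xi,S^c)\le CR^\circ(E)\|h\|+2\lambda R(S).$$
Hence $R(\hat\theta_\lambda(A)-\theta^\lambda)\to0$. The unnormalized solution therefore satisfies (11) with the pair $(\gamma\lambda r_\lambda,\lambda\rho_\lambda)$.

By (4) and the continuity in Lemma 1, this extends to sequences $\lambda\to\lambda_0\in(0,\lambda_\star)$. If $\lambda_0=0$, then (4) gives $R(\hat\theta_\lambda(A)-Z)\to0$, and the pair is $(\sqrt2,\sqrt2)$. In all these cases $R(\hat\theta_\lambda(A))$ has a positive limit. This proves the claims about $R^\circ(A)$ and $\nu$, and normalizing gives (11).

*The case $\lambda_0=\lambda_\star$.* Here $R^\circ(S)\to0$. Write $\theta^0=\theta^{\lambda_\star}$. By (10), $(A,\theta)=\lambda+\nu\|\theta\|^2\ge\lambda$, so (W3) implies $(\nabla R(\theta^0),\theta)\to1$.

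Let $d_i$ be the distance between the unit vectors along $\Delta_t^i\theta$ and $\Delta_t^i\theta^0$, with $d_i=0$ if $\Delta_t^i\theta=0$. Define $d_e$ similarly. Then
$$\frac\gamma{2t}\sum_i\|\Delta_t^i\theta\|d_i^2+\frac1{2s}\sum_e\|\Delta_g^e\theta\|d_e^2=1-(\nabla R(\theta^0),\theta)\to0.$$
Set $f_i=\|\Delta_t^i\theta\|/\|\Delta_t^i\theta^0\|$ and $g_e=\|\Delta_g^e\theta\|/\|\Delta_g^e\theta^0\|$. By Cauchy–Schwarz and $R(\theta)=1$,
$$\frac1t\sum_i\|\Delta_t^i\theta-f_i\Delta_t^i\theta^0\|+\frac1s\sum_e\|\Delta_g^e\theta-g_e\Delta_g^e\theta^0\|\to0.$$

So far only the directions of the differences are determined. Their lengths are tied together by the identity $(P\theta)B=P(\theta B)$. Applying $B$ to the first approximation and $P$ to the second yields
$$\frac1{ts}\sum_{i,e}|f_i-g_e|\,|M_{ie}|\to0.\tag{12}$$
Let $\bar f$ be the mean of the $f_i$. The triangle inequality gives
$$|f_i-f_{i'}|\min\{|M_{ie}|,|M_{i'e}|\}\le|f_i-g_e||M_{ie}|+|f_{i'}-g_e||M_{i'e}|,$$
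$$|g_e-\bar f|\min\{|M_{ie}|,1\}\le|f_i-g_e||M_{ie}|+|f_i-\bar f|.$$
Average over all indices and use (W4) and (12). The first inequality gives $t^{-1}\sum_i|f_i-\bar f|\to0$, and then the second gives $s^{-1}\sum_e|g_e-\bar f|\to0$. Finally, $R(\theta)=1$ and (W3) show that $\bar f$ converges, and (11) follows. ∎

### 4.2. Excluding Small Differences

The conductances in (3) depend on the data. The next lemma shows that, as long as they are bounded, this dependence is asymptotically negligible.

**Lemma 3.** *Consider a sequence in $\mathcal T$ with $\lambda\to\lambda_0$, $\nu\to\nu_0$ and $\operatorname{sep}(\theta)$ bounded away from zero. With $u,v$ from Lemma 2, set*
$$\Lambda=\nu I+L_b,\quad \mu=\nu_0+\lambda_0\eta/v,\qquad \Lambda'=\nu I+L_a,\quad \mu'=\nu_0+\gamma\lambda_0\xi/u.$$
*For every continuous function $g$,*
$$\big\|s^{-1}Ag(\Lambda)Z^\top-\mathbb E[g(\mu)]I\big\|_\infty+\big\|t^{-1}A^\top g(\Lambda')Z-\mathbb E[g(\mu')]I\big\|_\infty\to0.$$

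*Proof.* We treat the first term; the second is handled by transposition. Let $b=\lambda_0/v$ and $\Lambda_0=\nu_0I+bL_B$. The $b_e$ are bounded, and (11) gives $s^{-1}\sum_e(b_e-b)^2\to0$. Thus $\Lambda$ has bounded operator norm, and
$$\|z(\Lambda-\Lambda_0)\|\le o(1)\|z\|_\infty$$
uniformly over row vectors $z$.

The matrix $\Lambda_0$ is bounded on both $\ell_2$ and $\ell_\infty$. Splitting $Z_{i\cdot}$ at height $K$ and using (W2), we obtain $\max_i\|Z_{i\cdot}\Lambda_0^j(\Lambda-\Lambda_0)\|\to0$ for every $j$. The identity
$$\Lambda^k-\Lambda_0^k=\sum_{j<k}\Lambda_0^j(\Lambda-\Lambda_0)\Lambda^{k-1-j}$$
now gives $\max_i\|Z_{i\cdot}(\Lambda^k-\Lambda_0^k)\|\to0$. The rows of $A$ have bounded norm, so (W1) and (9) prove the claim for polynomials. The Weierstrass theorem extends it to continuous $g$. ∎

*Proof of Proposition 1.* The first claim follows from (11) by passing to subsequences on which $\lambda$ converges.

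For the second, put $\mu_*=\sqrt2(\gamma+2)+8(1+\gamma)\lambda_\star/c_0$. By (7), we can choose $\kappa\in(0,1/(\gamma+2))$ so small that
$$\mathbb E\frac{\xi}{\kappa\mu_*+\gamma\lambda_\star\xi}>\sqrt2,\qquad \frac12\,\mathbb E\frac{\eta}{\kappa\mu_*+\lambda_\star\eta}>\sqrt2.\tag{13}$$

*Step 1: for large $s$, no triple in $\mathcal T$ has $\operatorname{sep}(\theta)=\kappa$.* Otherwise, take a sequence of such triples with $\lambda\to\lambda_0$ and $\nu\to\nu_0$. This is possible because $\nu\le R(A)\to\sqrt2(\gamma+2)$. By Lemma 2, $\lambda_0$ and $\nu_0$ are not both zero. Thus $\mu,\mu'\in(0,\mu_*]$ almost surely.

Suppose first that, along a subsequence, $\|\Delta_t^i\theta\|=\kappa$ for some $i$. By (3) and (10), $L_a\theta+\theta\Lambda=A$. Let $f$ be continuous with $0\le f\le1$ and $f=0$ on $[0,\delta]$, where $\delta>0$. Differentiating $\mathrm e^{-\tau L_a}\theta f(\Lambda)\mathrm e^{-\tau\Lambda}$ in $\tau$ shows that
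$$\theta f(\Lambda)=\int_0^\infty \mathrm e^{-\tau L_a}Af(\Lambda)\mathrm e^{-\tau\Lambda}\,d\tau.\tag{14}$$
The matrix $\mathrm e^{-\tau L_a}$ is stochastic, so left multiplication by it does not increase $\|\cdot\|_\infty$. Multiply (14) on the right by $s^{-1}Z^\top$ and apply Lemma 3 for each $\tau$. The errors are dominated by $C\mathrm e^{-\delta\tau}$, and hence
$$\big\|s^{-1}\theta f(\Lambda)Z^\top-\mathbb E[f(\mu)(\mu I+L_a)^{-1}]\big\|_\infty\to0.$$
Let $p^\top$ be row $i$ of $P$. Evaluating the quadratic forms at $p$ gives
$$\mathbb E\big[f(\mu)\,p^\top(\mu I+L_a)^{-1}p\big]=\big((\Delta_t^i\theta)f(\Lambda),\Delta_t^iZ\big)+o(1)\le\sqrt2\,\kappa+o(1).\tag{15}$$

We bound the left side by Rayleigh's monotonicity principle [12], in the form
$$p^\top(\mu I+L_a)^{-1}p=\sup_\phi\Big\{2(\phi_i-\phi_{i+1})-\mu\sum_k\phi_k^2-\sum_ka_k(\phi_k-\phi_{k+1})^2\Big\}.$$
The supremum does not increase if we raise $\mu$ to $\mu_*$, raise every $a_k$ to its upper bound $\gamma\lambda/\kappa$, and extend the path to $\mathbb Z$. By the Fourier transform, the resulting value is $\mathbb E[\xi/(\mu_*+\gamma\lambda\xi/\kappa)]$. Insert this in (15), let $s\to\infty$, and then let $f\uparrow1$ on $(0,\infty)$. Since $\lambda_0\le\lambda_\star$, this contradicts the first inequality in (13).

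If instead $\|\Delta_g^e\theta\|=\kappa$ along a subsequence, apply the same argument to $L_b\theta^\top+\theta^\top\Lambda'=A^\top$, with $p$ equal to column $e$ of $B$. The comparison graph is now $\mathbb Z^2$, and the resulting value is $\frac12\mathbb E[\eta/(\mu_*+\lambda\eta/\kappa)]$. This contradicts the second inequality in (13).

*Step 2: continuation from $\lambda=0$.* The triples with $\nu>0$ form a continuous curve parametrized by $\lambda$. The triples with $\nu=0$, if there are any, form a convex set. The curve accumulates on this set as $\lambda\uparrow R^\circ(A)$, by compactness and the closedness of the graph of $\partial R$. Therefore $\mathcal T$ is connected.

At $\lambda=0$ we have $\theta=A/R(A)$. For every temporal or spatial difference $\Delta$, conditions (W1) and (9) give, uniformly,
$$\|\Delta A\|\ge(\Delta A,\Delta Z)/\|\Delta Z\|=\sqrt2+o(1).$$
Thus $\operatorname{sep}(A)\ge1/(\gamma+2)-o(1)>\kappa$. The continuous function $\operatorname{sep}$ omits the value $\kappa$ on $\mathcal T$, so it exceeds $\kappa$ throughout. ∎

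**Remark 3 (A restriction on $\gamma$ is needed).** Suppose that $\gamma\lambda_\star>1$. This holds for large $\gamma$, since $(\gamma\lambda_\star)^2\ge F_0(1,\gamma^2)/3\to\infty$. Take $\|S\|_\infty\to0$ and fix $\lambda\in(1/\gamma,\lambda_\star)$. We claim that $\operatorname{sep}(\hat\theta_\lambda(A))\to0$.

Otherwise Lemma 3 applies along a subsequence. Since $\nu_0>0$, formula (14) holds with $f(x)=x$. Using it on both factors of $TT^\top$, where $T=L_a\theta=A-\theta\Lambda$, gives
$$\big\|s^{-1}TT^\top-\mathbb E\big[(I-\mu(\mu I+L_a)^{-1})^2\big]\big\|_\infty\to0.$$
Every row of $T$ then has norm at most $1+o(1)$. But its first row has norm $\gamma\lambda>1$.

## 5. Application to Gaussian Data

### 5.1. Uniform Whiteness

For a unit vector $w\in\mathbb R^n$ in the Euclidean norm, let $Z_w=\mathcal X^*w=\sum_kw_kX_k$. Put $N=n+\log s$. Assumption 2 and (8) imply
$$Nt/s\to0,\qquad N\log s/t\to0,\qquad N/\sqrt s\to0,\tag{16}$$
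where the third limit follows from the product of the first two.

The following bound uses an argument of Schechtman [13].

**Lemma 4.** *Under Assumption 1, consider at most $s^3$ functions $\varphi$ that are $K$-Lipschitz for $\|\cdot\|_F$. With high probability, all of them satisfy*
$$\sup_w|\varphi(Z_w)-\mathbb E\varphi(X_1)|\le CK\sqrt N.$$
*For nonnegative $\varphi$, the mean may be replaced by $(\mathbb E\varphi(X_1)^2)^{1/2}$.*

*Proof.* For unit $w,w'$, the matrices $Z_\pm=(Z_w\pm Z_{w'})/2$ are independent. Given $Z_+$, the increment $\varphi(Z_w)-\varphi(Z_{w'})$ is an odd $2K$-Lipschitz function of $Z_-$. It is therefore sub-Gaussian with parameter $K\|w-w'\|_2$. Dudley's tail bound [14, Theorem 8.1.6], with Gaussian concentration at one point, bounds the supremum by $CK(\sqrt n+x)$ with probability at least $1-4\mathrm e^{-x^2}$. Take $x=2\sqrt{\log s}$ and a union bound. The last claim follows from $\operatorname{Var}\varphi(X_1)\le K^2$. ∎

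**Proposition 2.** *Under Assumptions 1 and 2 and condition (8), every subsequence of instances has a further subsequence with the following property. Almost surely, $Z_w$ is white for every choice of unit vectors $w=w_s$.*

*Proof.* Whiteness involves countably many limits, so it suffices to establish each in probability, uniformly in $w$. We write $Z=Z_w$.

*Conditions (W1) and (W2).* The functions $\|Z_{i\cdot}L_B^{k/2}\|$ and $\|(Z_{i\cdot}\pm Z_{i'\cdot})L_B^{k/2}\|$ are $C/\sqrt s$-Lipschitz, and $s^{-1}\operatorname{tr}L_B^k\to\mathbb E\eta^k$. Lemma 4 and polarization give the row part of (W1). The column part is the same with $t$ in place of $s$. For (W2), apply Lemma 4 to $\|(|z|-K)_+\|$ for each integer $K$.

*Construction of $\theta^\lambda$.* Fix $\lambda$ and abbreviate $r=r_\lambda$, $\rho=\rho_\lambda$. Close the time path into a cycle and the grid into a torus, with Laplacians $\widetilde L_P$ and $\widetilde L_B$. Let $\theta^\lambda$ be the centered solution of
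$$\nu_\lambda\theta^\lambda+\widetilde L_P\theta^\lambda/r+\theta^\lambda\widetilde L_B/\rho=Z^c.\tag{17}$$
Let $\mathbb E_t$ and $\mathbb E_s$ denote averages in which $\xi$ and $\eta$ run over the eigenvalues of $\widetilde L_P$ and $\widetilde L_B$, respectively.

All periodic temporal differences of $\theta^\lambda$ are centered Gaussian vectors with the same covariance, and the same is true of the spatial differences. With $0/0=0$, the eigenvalues of these two covariances are
$$\sigma(\eta)=\mathbb E_t[\xi/D^2],\qquad \sigma'(\xi)=\tfrac12\mathbb E_s[\eta/D^2].$$
Use $D\ge c\max\{\xi,\eta\}\ge c\,\xi^{1/3}\eta^{2/3}$ and $2-2\cos\omega\asymp\omega^2$ on $[-\pi,\pi]$. We obtain
$$\sigma(\eta)\le C\min\{t,\eta^{-2/3}\},\qquad \sigma'(\xi)\le C\min\{\log s,\xi^{-1/3}\}.\tag{18}$$
Separating the zero eigenvalues gives, with $C$ independent of $\delta\in(0,1)$,
$$\mathbb E_s[\sigma;\eta\le\delta]\le C\Big(\frac ts+\delta^{1/3}\Big),\qquad \mathbb E_t[\sigma';\xi\le\delta]\le C\Big(\frac{\log s}t+\delta^{1/6}\Big).\tag{19}$$
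Hence the Riemann sums $\mathbb E_s\sigma$ and $\mathbb E_t\sigma'$ converge to the two integrals in (6). By (18), the norms of the temporal and spatial differences are Lipschitz in $Z$ with constants $C\sqrt{t/s}$ and $C\sqrt{\log s/t}$. Lemma 4 and (16) give the first two limits in (W3). These also imply
$$R^\circ\big(L_P\theta^\lambda/r+\theta^\lambda L_B/\rho-\lambda\nabla R(\theta^\lambda)\big)\to0.\tag{20}$$

*Condition (W4).* The linear map from $Z$ to the periodic mixed difference of $\theta^\lambda$ has operator norm at most $\max\sqrt{\xi\eta}/D\le C$. Its entries have a common variance, which tends to $\frac12\mathbb E[\xi\eta/D^2]>0$. Two standard Gaussian variables, however correlated, both exceed $1/4$ in absolute value with probability at least $1/2$. The averages in (W4) therefore have means bounded below. They are $C/\sqrt t$-Lipschitz, so Lemma 4 proves (W4).

*Removal of the periodic edges.* By (17) and (20), it remains to show that $(\widetilde L_P-L_P)\theta^\lambda$ and $\theta^\lambda(\widetilde L_B-L_B)$ tend to zero in $R^\circ$. Fix $\delta\in(0,1)$, and let $\Pi$ and $\Pi'$ be the spectral projectors of $L_B$ and $L_P$ on $[0,\delta]$. For large $s$, their ranks are at most $C\delta s$ and $C\sqrt\delta\,t$. Constants below do not depend on $\delta$.

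Let $z=\theta^\lambda_{t\cdot}-\theta^\lambda_{1\cdot}$ and write
$$z=z\Pi+gB^\top,\qquad g=(zB)\,B^\top(I-\Pi)(L_B^+)^2B,$$
where $L_B^+$ is the pseudoinverse. By (18), (19) and the rank bound, $\mathbb E\|z\Pi\|^2\le C\delta^{1/3}+o(1)$. The vector $zB$ is part of the periodic mixed difference, so each entry of $g$ is a $C/\delta$-Lipschitz linear function of $Z$. Lemma 4 gives
$$\|z\Pi\|\le C\delta^{1/6}+o(1),\qquad \|g\|_\infty\le C\sqrt N/\delta.$$
For any matrix $h$, telescope in time for the term $z\Pi$, and use $|(hB)_{te}-(hB)_{1e}|\le\sqrt{2t}\,\|\Delta_g^eh\|$ for the term $gB^\top$. This gives
$$\big((\widetilde L_P-L_P)\theta^\lambda,h\big)=\frac1t(z,h_{t\cdot}-h_{1\cdot})\le\Big(\frac{\|z\Pi\|}\gamma+\sqrt{\frac2t}\,\|g\|_\infty\Big)R(h).$$

For each of the $2\sqrt s$ added spatial edges $e=(j,j')$, decompose $z_e=\theta^\lambda_{\cdot j}-\theta^\lambda_{\cdot j'}=\Pi'z_e+P^\top g_e$ in the same way. Uniformly over these edges,
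$$\|\Pi'z_e\|\le C\delta^{1/12}+o(1),\qquad \|g_e\|_\infty\le C\sqrt N/\delta.$$
The straight grid paths joining the endpoints of the added edges are edge-disjoint. Each vertex meets at most two added edges, so Cauchy–Schwarz gives
$$\sum_{(j,j')\text{ added}}|(Ph)_{ij}-(Ph)_{ij'}|\le Cs^{3/4}\|\Delta_t^ih\|.$$
Consequently,
$$\big(\theta^\lambda(\widetilde L_B-L_B),h\big)=\frac1s\sum_{e\text{ added}}(z_e,h_{\cdot j}-h_{\cdot j'})\le\Big(\max_e\|\Pi'z_e\|+Cs^{-1/4}\max_e\|g_e\|_\infty\Big)R(h).$$
By (16), both dual seminorms are at most $C\delta^{1/12}+o(1)$. Letting $\delta\downarrow0$ completes (W3). ∎

### 5.2. Proofs of the Main Results

*Proof of Theorem 1.* Suppose that the failure probability stays above a positive constant along a subsequence. Realize all instances on one probability space and pass to the further subsequence of Proposition 2. With positive probability, failure occurs infinitely often. We thus obtain a deterministic sequence of counterexamples $(y,\lambda,\lambda_1,\hat\theta)$ for which every sequence $Z_w$ is white.

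Write $y-\mathcal X(\hat\theta)=\varrho w$ with $\varrho\ge0$ and $\|w\|_2=1$. The optimality condition for (1) is
$$\varrho Z_w=\lambda\Xi+\lambda_1\Gamma,\qquad \Xi\in\partial R(\hat\theta),\quad \|\Gamma\|_\infty\le1.$$
Since $\hat\theta$ is nonconstant, $R^\circ(\Xi)=1$. By (2), $R^\circ(\lambda_1\Gamma)\le C\delta_s\lambda$. Hence $\varrho>0$ for large $s$, and $\lambda/\varrho\to\lambda_\star$.

The matrix $S=-\lambda_1\Gamma/\varrho$ satisfies $\|S\|_\infty\to0$ and $R^\circ(S)\to0$, so (9) holds. Moreover, $A=Z_w+S=(\lambda/\varrho)\Xi$ is centered. Thus $(\lambda/\varrho,\,0,\,\hat\theta^c/R(\hat\theta))\in\mathcal T$ with $\bar\lambda=\infty$, and Proposition 1 gives a contradiction. ∎

*Proof of Theorem 2.* It suffices to find $w\in\mathbb R^n$, $\alpha>0$ and a matrix $\theta$ of the required form with $A:=\mathcal X^*w\in\alpha\,\partial R(\theta)$. Then $\theta$ solves (1) for $y=\mathcal X(\theta)+\lambda w/\alpha$.

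Fix a centered $\phi$ with $\|\phi\|_F=1$. Let $w$ be the unit vector along the projection of $\mathcal X(\phi)$ onto $\mathcal X(\mathbf 1)^\perp$. Orthogonal components of the $X_k$ are independent, so
$$A=\chi\phi+Z',$$
where $\chi^2$ is chi-squared with $n-1$ degrees of freedom and $Z'$ is the projection of a standard Gaussian matrix $Z$ onto $\{\mathbf 1,\phi\}^\perp$. With high probability, $\chi\ge\sqrt n/2$.

*The case $n\ge C(s/t)\log s$.* Take $\phi$ proportional to the centered indicator of the first $\lfloor t/2\rfloor$ rows. Separating the row means of $A$ gives $A=P^\top U+VB^\top$, where each row of $U$ is constant and $V=ZL_B^+B$. Summing the first $\lfloor t/2\rfloor$ rows of $A$ shows that $\max_i\|U_{i\cdot}\|\ge c\chi\sqrt{t/s}$.

Every column of $L_B^+B$ has Euclidean norm $O(\sqrt{\log s})$ [7, Proposition 4]. Thus $\max_e\|V_{\cdot e}\|=O(\sqrt{\log s})$ with high probability. For a large enough constant in the theorem,
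$$\alpha:=\max_i\|U_{i\cdot}\|/\gamma\ge\max_e\|V_{\cdot e}\|.$$
Then $A\in\alpha\,\partial R(\theta)$, where $\theta$ is constant in space and has one suitably signed jump at a maximizing index $i$.

*The case $t\le\sqrt s$ and $n\ge Ct$.* Label a corner of the grid by $1$. Let $\theta$ be the indicator of column $1$, and take $\phi$ proportional to $\theta^c$. Then $A=\beta\theta^c+Z'$ with $\beta\ge\frac12\sqrt{n/t}$. Let $R'$ be $R$ with the two edges at this corner omitted, and put $c_s=(1-1/s)/2$.

Give the two corner edges capacity $c_s$ and all other edges capacity $1/3$. Every cut with fewer than three edges isolates a corner. By the max-flow min-cut theorem, there is therefore a feasible flow sending mass $1/s$ from vertex $1$ to every other vertex. Using this flow in every row gives, for all $h$,
$$(\theta^c,h)\le c_s\big(R(h)-R'(h)\big)+\tfrac13R'(h).\tag{21}$$
In particular, $R^\circ(\phi)=O(t^{-1/2})$. Proposition 2 with $n=1$ then gives $R^\circ(Z')\le2\lambda_\star$ with high probability.

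Given $h$, let $j$ be a neighbor of the corner and let $x$ be the mean of $h_{\cdot1}-h_{\cdot j}$. For $h'=h-x\theta$, telescoping in time yields
$$\frac1s\|h'_{\cdot1}-h'_{\cdot j}\|\le\frac{\sqrt{2s}}s\sum_i\|\Delta_t^ih\|\le\frac{\sqrt2}\gamma R'(h).$$
The other corner edge is bounded by the remaining three edges of the corner square. Hence $R(h')\le C'R'(h)$ for some $C'=C'(\gamma)$, and
$$(Z',h)=(Z',h')\le2\lambda_\star C'R'(h).$$
For large enough $\beta$, this and (21) give $(A,h)\le\beta c_sR(h)$ for all $h$. Equality holds at $h=\theta$, so $A\in\beta c_s\,\partial R(\theta)$. ∎

*Proof of Theorem 3.* Adding a constant to $Y$ adds the same constant to the denoiser, so we may work with $A=Y^c=Z+S$. Here $S$ is $(\theta^*)^c$ minus the mean of $Z$, and that mean tends to zero. In both parts $R(S)\to0$, by (2) in part 1. With $(\theta^*)^c$ in place of $S$, the matrix entries in the last condition of (9) are centered Gaussian variables of variance $O(1/t)$. A union bound shows that (9) holds in probability.

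Apply Proposition 2 with $n=1$ and the subsequence argument from the proof of Theorem 1. In part 1 we obtain $R^\circ(Y)\to\lambda_\star$, and Proposition 1 with $\bar\lambda=\infty$ covers every $\lambda<R^\circ(Y)$. In part 2, Lemma 2 shows that $\hat\theta_\lambda(Y)$ is nonconstant for $\lambda\le\bar\lambda$, and Proposition 1 gives the bound on $\operatorname{sep}$.

Finally, fix $\lambda\ge\lambda_\star$ and let $h=(\hat\theta_\lambda(Y)-\theta^*)^c$. Then $h=Z^c-\Xi$ with $\Xi\in\lambda\partial R(\hat\theta_\lambda(Y))$, and $(\Xi,h)\ge\lambda R(h)-2\lambda R(\theta^*)$. Therefore
$$\|h\|^2\le(R^\circ(Z)-\lambda)R(h)+2\lambda R(\theta^*)\le o_{\mathbb P}(1)\|h\|+o(1).$$
The mean of $\hat\theta_\lambda(Y)-\theta^*$ equals that of $Z$, so consistency follows. ∎

## 6. Conclusion

With Euclidean penalties in both time and space, the GGFL penalty level need not control the number of fused groups. For admissible ratios and sample sizes below roughly $\min\{t,s/t\}$, an estimate is either completely fused or completely unfused. The denoising path of white noise passes between these two states at a single point. The cause is the mixed difference $P\theta B$, which ties the lengths of all temporal differences to those of all spatial differences.

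Three questions remain open. The first is the largest interval of ratios for which the exact law holds, and whether it holds away from the boundary for every ratio. The second is the logarithmic gap between Theorems 1 and 2. The third is the extension to correlated predictors and larger $\ell_1$ penalties. In particular, our asymptotic results do not cover the correlated designs used in the experiments of [1].
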